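# How Large Must a Metacell Be? A Sharp Graining Threshold for Optimal Transport Trajectory Inference without Oracle Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition probabilities and growth rates can be estimated from noisy single-cell snapshots by averaging cells into metacells and transporting the centroids. The existing guarantees for this approach assume that an oracle reveals the biological state of every cell. We remove that assumption under Gaussian noise and determine what data-driven metacells can achieve. With $N$ cells in dimension $D$, finitely many states and $\gamma$ cells per metacell, the minimax error over all metacell constructions is of exact order $N^{-1/2}+N^{-2(\gamma-1)/D}$. Thus single-cell transport is inconsistent, pairs give consistency, and the oracle rate is attainable if and only if $\gamma\ge 1+D/4$. The upper bound needs no labels, no knowledge of the number of states and no separation between them. Centered normal limits for all smooth functionals of the plan are attainable exactly when $\gamma>1+D/4$, and the bootstrap is then valid. For arbitrary state distributions we find the exact minimax exponent over all estimators, and the same metacells attain it. The main tool is a new extension of the random matching rate from pairs to groups of any fixed size.

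## 1 Introduction

Sequencing destroys a cell, so a developmental study yields independent snapshots of a population instead of individual histories. Waddington-OT (Schiebinger et al., 2019) and Moscot (Klein et al., 2025) join consecutive snapshots by entropic optimal transport (OT), and read ancestry and growth from the coupling. The coupling of scientific interest relates biological states. The computed coupling relates noisy measurements of those states.

A common response to noise is to replace small groups of cells, called metacells, by their averages (Baran et al., 2019; Persad et al., 2023). Zhu et al. (2025) combine this step with semi-relaxed OT in a method named TIMO. On the evidence of a mouse embryo atlas, they suggest that aggregation is statistically necessary. They prove root-$N$ consistency, asymptotic normality and bootstrap consistency when the metacells are the true mixture components with known labels. They leave open a theory that accounts for the construction of the metacells. In their application the metacells are learned from the data and contain on average only 10 to 75 cells. Averaging that many independent errors leaves noise that does not vanish as $N$ grows, so it is unclear whether such a procedure can even be consistent.

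The statistical theory of OT does not settle this. Results for entropic OT (Mena and Niles-Weed, 2019; Klatt et al., 2020) and unbalanced OT (Andrade et al., 2026; Ponnoprat et al., 2026) assume that the marginals are sampled directly. Kim et al. (2024) bound the Wasserstein error of the noisy empirical distribution in terms of sequencing depth. Rigollet and Weed (2018) use entropic OT as a deconvolution criterion. Mixture theory gives sharp rates for estimators that are free to place atoms anywhere in the parameter space (Wu and Yang, 2020; Zhang and Volgushev, 2026). Metacell centroids do not have that freedom, since they must be averages over a partition of the observed cells.

We prove three statistical results for Gaussian noise of fixed size.

1. For finitely many states, the best error attainable with $\gamma$ cells per metacell is of order $N^{-1/2}+N^{-2(\gamma-1)/D}$. The lower bound covers every algorithm that partitions the cells. The upper bound is attained by running TIMO on what we call calibrated metacells.
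2. If $\gamma>1+D/4$, calibrated metacells give asymptotically normal transition probabilities and growth rates, with valid bootstrap intervals. Otherwise no construction gives centered normal limits for all smooth functionals of the plan.
3. For arbitrary state distributions on a ball of radius $M$, the minimax error over all estimators is $\exp\{-(\kappa+o(1))\log N/\log\log N\}$. Here $\kappa=\operatorname{arsinh}\{\pi\lambda_0/(4M^2)\}$ and $\lambda_0$ is the entropic parameter. Calibrated metacells of any size $\gamma\ge2$ attain it.

Small metacells can succeed because their members can be chosen so that the errors cancel. We determine how much cancellation is possible when every cell must be used exactly once. For pairs this is the random matching problem of Ajtai, Komlós and Tusnády (1984). For larger groups the sharp rate is, to our knowledge, new.

Section 2 gives the sampling model and Section 3 the method. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

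## 2 Single-cell developmental data

We consider two consecutive time points $t=0,1$. We observe independent cells
$$X_{t,i}=\mu_{t,i}+\varepsilon_{t,i}\in\mathbb R^D,\qquad \mu_{t,i}\sim P_t,\qquad i=1,\dots,N.$$
The state $\mu_{t,i}$ is unobserved and $\varepsilon_{t,i}$ is technical noise. The states lie in the closed ball $B_M$ of known radius $M$ about the origin. Let $\mathcal P$ be the set of distributions on $B_M$, and $\mathcal P_K$ the subset with at most $K$ atoms. We write $B=B_{M+1}$ and $P(\varphi)=\int\varphi\,dP$.

Zhu et al. (2025) allow a general bounded noise law in each labelled component. Without labels, some restriction on the noise is unavoidable, since otherwise a single state explains any sample. We take the noise to be Gaussian.

## 3 Method

We first define the transport target and the class of metacell estimators. We then describe our construction.

### 3.1 Optimal transport

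Fix $\lambda_0,\lambda_1>0$. For distributions $P_0,P_1$ on $B$, the semi-relaxed plan $\Pi$, with marginals $\Pi_0$ and $\Pi_1$, minimizes
$$\int|x-y|^2\,d\Pi+\lambda_0\,\mathrm{KL}(\Pi\,\|\,P_0\otimes P_1)+\lambda_1\,\mathrm{KL}(\Pi_0\,\|\,P_0)\quad\text{subject to }\Pi_1=P_1.\tag{1}$$
Put $k(x,y)=e^{-|x-y|^2/\lambda_0}$ and $\tau=\lambda_1/(\lambda_0+\lambda_1)$. The solution is $d\Pi=a(x)k(x,y)b(y)\,dP_0\,dP_1$, where
$$a(x)=\Big\{\int k(x,y)b(y)\,dP_1(y)\Big\}^{-\tau},\qquad b(y)=\Big\{\int k(x,y)a(x)\,dP_0(x)\Big\}^{-1}.\tag{2}$$
The relative growth rate is $g=d\Pi_0/dP_0=a^{-\lambda_0/\lambda_1}$, which (2) defines on all of $B$. Our targets are the $\Pi$ and $g$ of the noise-free distributions.

TIMO measures entropy relative to counting measure on the metacells. For metacells of equal size, its objective differs from (1) by a constant. For unequal sizes, its plan solves (1) with the source weights $p_j$ replaced by weights proportional to $p_j^\tau$. We use (1) because it is unchanged when one state is split among several metacells.

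### 3.2 Metacell

A metacell construction is a partition $\mathcal G$ of the cells at one time point. It may depend on all the data. Its *graining level* is $N/|\mathcal G|$, the average number of cells per metacell. Let $\bar X_G$ be the centroid of $G\in\mathcal G$, and define the centroid distribution
$$P^{\mathcal G}=\sum_{G\in\mathcal G}\frac{|G|}{N}\,\delta_{\chi(\bar X_G)}.$$
Here $\chi$ is the projection onto $B$, which only clips outlying centroids. A *metacell estimator* $(\hat\Pi,\hat g)$ solves (1) for the two centroid distributions. Graining level one is single-cell OT.

It is natural to make metacells as homogeneous as possible. However,
$$\frac1N\sum_i|X_i|^2=\sum_{G}\frac{|G|}{N}|\bar X_G|^2+\frac1N\sum_G\sum_{i\in G}|X_i-\bar X_G|^2 .$$
The centroids therefore recover the second moment of the states only if the within-metacell term converges to the full noise variance $\mathbb E|\varepsilon|^2$. If that term tends to zero, as for $k$-means with a growing number of centers, the centroid distribution has the same limit as the noisy cells. Knowing the labels is not enough either. Splitting each true class at random into groups of size $\gamma$ leaves a fraction $1/\gamma$ of the noise covariance in the centroids.

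### 3.3 Calibrated TIMO

Our construction treats each time point separately, so we drop $t$. We assume throughout that $\gamma$ divides $N$.

The first step computes a pilot estimate. Suppose the noise is $\mathcal N(0,\Sigma)$. For a multi-index $\alpha$, let
$$m_\alpha(P)=\int x^\alpha dP,\qquad H_\alpha(x)=\mathbb E(x+\mathrm i\xi)^\alpha,\quad \xi\sim\mathcal N(0,\Sigma).$$
Then $\hat m_\alpha=N^{-1}\sum_iH_\alpha(X_i)$ is unbiased for $m_\alpha(P)$. With $w_j=\{j\log(j+1)\}^{j/2}$, define
$$\tilde P\in\arg\min_{P'\in\mathcal P}\Delta(P'),\qquad \Delta(P')=\sup_{|\alpha|\ge1}\frac{|m_\alpha(P')-\hat m_\alpha|}{w_{|\alpha|}}.\tag{3}$$
This is a variant of the denoised method of moments (Wu and Yang, 2020). A minimizer exists by weak compactness and lower semicontinuity.

The second step chooses the partition. Put $\eta=\pi\lambda_0/(4M)$ and
$$\Omega=\{z\in\mathbb C^D:\ |\operatorname{Re}z|<M+2+\eta,\ |\operatorname{Im}z|<\eta\}.$$
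Let $\mathcal F$ be the class of holomorphic functions on $\Omega$ with $|\varphi(z)|\le(\eta-|\operatorname{Im}z|)^{-1}$. Set
$$d(P,P')=\sup_{\varphi\in\mathcal F}|P(\varphi)-P'(\varphi)|.$$
Lemma 1 below shows that this distance controls the solution of (1). The *calibrated metacells* are
$$\hat{\mathcal G}\in\arg\min\big\{d(P^{\mathcal G},\tilde P):\ \text{every }G\in\mathcal G\text{ has exactly }\gamma\text{ cells}\big\}.\tag{4}$$
We write $\hat P=P^{\hat{\mathcal G}}$. Since these metacells have equal sizes, the transport step is exactly that of TIMO. We call the resulting estimator *calibrated TIMO*.

## 4 Theoretical Analysis

Let $\mathcal H$ be the class of holomorphic functions on $\Omega\times\Omega$ bounded by one. It contains a positive multiple of every polynomial and every Gaussian bump. Throughout, $L$ stands for either of the losses
$$L_g=\sup_{x\in B_M}|\hat g(x)-g(x)|,\qquad L_\Pi=\sup_{h\in\mathcal H}|\hat\Pi(h)-\Pi(h)|.$$
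Constants may depend on $D,M,\gamma,\lambda_0,\lambda_1$, the noise covariances and the bound $K$ on the number of states. Our basic assumption is the following.

**(A1)** The noise is $\mathcal N(0,\Sigma)$, independent of the state, and $\Sigma$ is known and positive definite.

**Theorem 1.** *Assume (A1) and fix integers $K,\gamma\ge1$. Then*
$$\inf\ \sup_{P_0,P_1\in\mathcal P_K}\mathbb E\,L\ \asymp\ N^{-1/2}+N^{-2(\gamma-1)/D},$$
*where the infimum is over all metacell estimators with graining level at most $\gamma$. Calibrated TIMO attains this rate.*

The proof is in Section S4. The estimator does not use $K$. The bound is uniform as states merge or their weights vanish, and it holds although a positive fraction of the labels may be impossible to recover.

The oracle rate is reached exactly when $\gamma\ge1+D/4$. For the dimension $D=30$ used by Zhu et al. (2025), this means $\gamma\ge9$. The recommended graining levels of 10 to 75 (Bilous et al., 2024) are therefore asymptotically sufficient in that dimension, provided the cells are grouped suitably.

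The obstruction to smaller metacells is present at every finite state distribution, and it does not need Gaussian noise.

**Proposition 1.** *Let the cells be independent with densities bounded by a fixed constant, and let $V\subset B_M$ be finite. For each $\delta>0$ there is $c>0$ such that, with probability at least $1-\delta$, every partition of graining level at most $\gamma$ satisfies*
$$\int\operatorname{dist}(y,V)^2\,dP^{\mathcal G}(y)\ge cN^{-2(\gamma-1)/D}.$$

The second marginal of a TIMO plan is a centroid distribution. Taking $V$ to be the set of states, we obtain a limit on TIMO for every partitioning algorithm, either entropy convention and any tuning, even if the true labels are supplied.

We next turn to inference. Here the noise covariances may be unknown, and we use a regular parametric pilot in (4).

**(A2)** $P_t=\sum_{j=1}^{K_t}p_{t,j}\delta_{v_{t,j}}$ has positive weights and distinct states in the interior of $B_M$. Given state $v_{t,j}$, the noise is $\mathcal N(0,\Sigma_{t,j})$ with $\Sigma_{t,j}$ positive definite.

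**(A3)** The pilot $\tilde P_t$ is computed from the cells at time $t$. With probability tending to one it has $K_t$ atoms and its mean is the sample mean. The vector $\tilde\theta$ of weights and atoms of both pilots, suitably ordered, satisfies $\sqrt N(\tilde\theta-\theta)\Rightarrow\mathcal N(0,\Xi)$, where $\theta$ is the true value.

The standard example is the maximum likelihood estimator over a compact parameter set with the truth in its interior (Redner and Walker, 1984). Its likelihood equations give the condition on the mean. Any consistent order selector may be used for $K_t$.

Let $T$ be a finite vector of quantities of the following kinds:

- transition probabilities $\Pi(A\times A')$;
- cell-type growth rates $\Pi(A\times B)/P_0(A)$, with $P_0(A)>0$;
- integrals $\Pi(h)$ of real $C^\infty$ functions.

The cell types $A,A'$ are Borel sets whose boundaries contain no state. Small balls around the states give the individual entries of the transport matrix. We write $T(\theta)$ for the value at parameter $\theta$ and $\hat T$ for the value computed from the metacells.

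**Theorem 2.** *Assume (A2).*

*(i) If $\gamma>1+D/4$ and (A3) holds, then calibrated TIMO satisfies*
$$\hat T=T(\tilde\theta)+o_p(N^{-1/2}),\qquad \sqrt N\{\hat T-T(\theta)\}\Rightarrow\mathcal N(0,\dot T\,\Xi\,\dot T^\top),$$
*where $\dot T$ is the derivative of $T$ at $\theta$. If the bootstrap replicate $\tilde\theta^*$ is consistent for the law of the pilot, then the conditional law of $\sqrt N\{T(\tilde\theta^*)-T(\tilde\theta)\}$ converges in probability to the same limit.*

*(ii) If $\gamma\le1+D/4$, there is a polynomial $h$ such that $\sqrt N\{\hat\Pi(h)-\Pi(h)\}$ has no centered normal limit, degenerate or otherwise, for any metacell estimator of graining level at most $\gamma$.*

The proof is in Section S5. Above the threshold, forming metacells costs nothing to first order. In particular, an efficient pilot gives an efficient $\hat T$, and the partition need not be recomputed in each bootstrap sample. At $\gamma=1+D/4$ the root-$N$ rate is attainable, but a bias of the same order cannot be avoided.

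Development is often continuous, and Zhu et al. (2025) regard finitely many states as an approximation. The next theorem dispenses with it.

**Theorem 3.** *Assume (A1), and let $\kappa=\operatorname{arsinh}\{\pi\lambda_0/(4M^2)\}$. Then*
$$\inf\ \sup_{P_0,P_1\in\mathcal P}\mathbb E\,L=\exp\Big\{-(\kappa+o(1))\frac{\log N}{\log\log N}\Big\},$$
*where the infimum is over all estimators. Calibrated TIMO with the pilot (3) attains this rate for every fixed $\gamma\ge2$. The lower bound already holds for the growth rate of a single state when $P_0$ is known.*

The proof is in Section S6. The exponent does not depend on $D$, $\Sigma$ or $\lambda_1$. The rate is faster than every power of $1/\log N$, whereas Wasserstein deconvolution of the states is logarithmic (Dedecker and Michel, 2013). It is slower than every power of $1/N$, whereas Gaussian-smoothed Wasserstein losses admit polynomial rates (Han et al., 2021). Consequently, root-$N$ inference requires a real assumption on the states. It cannot be justified by approximating the distribution of the noisy cells with a finite mixture.

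All three upper bounds rest on the following result, proved in Section S1.

**Theorem 4.** *Fix $\gamma\ge2$. Let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,I_D)$ vectors, where $\gamma$ divides $n$. If $D>2(\gamma-1)$, then*
$$\mathbb E\min_{\mathcal G}\frac{\gamma}{n}\sum_{G\in\mathcal G}|\bar Z_G|^2\asymp n^{-2(\gamma-1)/D},$$
*where the minimum is over partitions into groups of size $\gamma$. If $D\le2(\gamma-1)$, the left side is $O(n^{-2/3})$.*

The case $\gamma=2$ follows from Ledoux and Zhu (2021). The optimization problem itself is known as anticlustering (Späth, 1986; Baumann et al., 2026). Turner et al. (2020) study the opposite regime of two large groups.

For $\gamma\ge3$ the problem is a hypergraph matching, and is no longer a transport between two empirical measures. Our proof plants one nearly balanced group and transports the law of the *whole sample* to the planted law. After that group is removed, the remaining points are exactly independent Gaussians, so the argument can be repeated. The use of negative Sobolev norms in random matching is due to Ambrosio et al. (2019). The planted group is a perturbation of the familiar constant-sum Gaussian coupling (see Wang and Wang, 2011, on complete mixability).

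## 5 Discussion

Our results give a precise form to the suggestion of Zhu et al. (2025) that aggregation is necessary. Transport between noisy single cells is inconsistent. When the noise is removed by averaging, $1+D/4$ cells per metacell are necessary and sufficient for the oracle rate. Good metacells must also retain the noise as internal variation, so homogeneity alone is the wrong criterion for building them.

The results have several limits.

- The threshold concerns estimators built from a partition. Solving (1) directly for a deconvolution estimate avoids it.
- The lower bound in Theorem 1 concerns the whole plan or the whole growth function. It does not exclude smaller metacells tuned to one scalar quantity.
- Calibrated metacells recover the distribution of the states. They do not recover the state of each cell.
- Problem (4) is combinatorial, and we do not give an efficient algorithm for it.
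- The embedding and the regularization parameters are fixed, and we have not tracked the dependence of constants on $D$.

Efficient algorithms and matching upper bounds for count noise are natural next questions.

## Supplementary Materials

### S1 Proofs of Proposition 1 and Theorem 4

**Proof of Proposition 1.** The centroid of any fixed set of at most $\gamma$ cells has a bounded density. The expected number of such sets with centroid within distance $r$ of $V$ is therefore at most $CN^\gamma r^D$. Take $r=c_0N^{-(\gamma-1)/D}$ with $c_0\le1$ small. By Markov's inequality, with probability at least $1-\delta$ there are at most $N/(2\gamma^2)$ such sets.

Consider a partition with $m\ge N/\gamma$ blocks, of which $m'$ have size at most $\gamma$. Then $N\ge m'+(\gamma+1)(m-m')$, which gives $m'\ge N/\gamma^2$. On the event above, at least $N/(2\gamma^2)$ blocks thus have centroids at distance at least $r$ from $V$. This remains true after clipping, because a clipped centroid is at distance at least one from $B_M$. Each block has weight at least $1/N$, so the integral is at least $r^2/(2\gamma^2)$. ∎

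**Proof of Theorem 4.** The lower bound follows from Proposition 1 with $V=\{0\}$, since $|\chi(z)|\le|z|$. The last assertion follows from the first. Indeed, we may append independent Gaussian coordinates to reach dimension $2\gamma-1$, where the exponent is $(2\gamma-2)/(2\gamma-1)\ge2/3$. It remains to prove the upper bound when $\rho=2(\gamma-1)/D<1$.

For $\gamma=2$, Theorem 1 of Ledoux and Zhu (2021) states that the empirical measure of $n$ standard Gaussian points in dimension $D\ge3$ has expected squared $W_2$ distance $O(n^{-2/D})$ from $\mathcal N(0,I_D)$. Match the first half of the sample optimally to the negatives of the second half, and apply the triangle inequality. From now on $\gamma\ge3$, so $D\ge5$.

*Step 1: two Gaussian facts.* Let $\mathbb G$ be the standard Gaussian measure in any dimension. Suppose $u\in L^2(\mathbb G)$ has mean zero and coefficients $u_\alpha$ in the orthonormal Hermite basis. Its negative Sobolev norm is
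$$\|u\|_{-1}^2=\sum_{\alpha\ne0}\frac{u_\alpha^2}{|\alpha|}=2\int_0^\infty\|\mathsf O_ru\|_2^2\,dr,$$
where $\mathsf O_r$ is the Ornstein–Uhlenbeck semigroup. By Theorem 1 of Peyre (2018), or Proposition 3 of Ledoux and Zhu (2021), every probability density $\Psi\in L^2(\mathbb G)$ satisfies
$$W_2(\Psi\mathbb G,\mathbb G)\le2\|\Psi-1\|_{-1}.\tag{5}$$
The constant does not depend on the dimension. Also, if a centered Gaussian law has covariance eigenvalues $c_i\in(0,2)$, direct integration shows that its density with respect to $\mathbb G$ has squared $L^2$ norm
$$\prod_i\{1-(1-c_i)^2\}^{-1/2}.\tag{6}$$

*Step 2: one balanced group.* For $s\in(0,1]$, let $C_s$ be the $\gamma\times\gamma$ matrix with unit diagonal and off-diagonal entries $-(1-s)/(\gamma-1)$. Its eigenvalue on the constant vector is $s$. Its other eigenvalues equal $1+(1-s)/(\gamma-1)\le3/2$.

Let $\psi$ be the density of $\mathcal N(0,C_s\otimes I_D)$ with respect to $\mathbb G$ on $(\mathbb R^D)^\gamma$. Under this law each of the $\gamma$ points is standard Gaussian, and their centroid has mean square $Ds/\gamma$. Write the Hoeffding decomposition as
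$$\psi(z)=1+\sum_{\emptyset\ne A\subset\{1,\dots,\gamma\}}\psi_{|A|}(z_A).$$
The term $\psi_{|A|}(z_A)$ collects the Hermite polynomials that involve exactly the points in $A$. Since the one-point marginals are standard, $\psi_1=0$.

For $2\le j<\gamma$, the $j$-point marginal has covariance eigenvalues in $[1/(\gamma-1),3/2]$. The function $\psi_j$ is an orthogonal projection of its density. Hence (6) gives $\|\psi_j\|_{-1}\le\|\psi_j\|_2\le C$.

For $j=\gamma$, note that $\mathsf O_r\psi$ is the density of the Gaussian law with covariance $\{I+v(C_s-I)\}\otimes I_D$, where $v=e^{-2r}$. By (6),
$$\|\psi_\gamma\|_{-1}^2\le\|\psi-1\|_{-1}^2=\int_0^1\Big[\{1-v^2(1-s)^2\}^{-\frac D2}\Big\{1-\frac{v^2(1-s)^2}{(\gamma-1)^2}\Big\}^{-\frac{D(\gamma-1)}2}-1\Big]\frac{dv}v .$$
The integrand is bounded for $v\le1/2$ and is at most $C(1-v+s)^{-D/2}$ for $v\ge1/2$. Therefore $\|\psi_\gamma\|_{-1}^2\le Cs^{1-D/2}$.

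*Step 3: planting the group.* Choose a uniformly random $\gamma$-subset $I$ of $\{1,\dots,n\}$. Draw $z_I$ from $\psi\mathbb G$ and the other points independently from $\mathcal N(0,I_D)$. The density of the resulting sample with respect to $\mathbb G$ on $(\mathbb R^D)^n$ is
$$\Psi(z)=\binom n\gamma^{-1}\sum_{|I|=\gamma}\psi(z_I)=1+\sum_{j=2}^\gamma\binom\gamma j\binom nj^{-1}\sum_{|A|=j}\psi_j(z_A).$$
Different sets $A$ involve different Hermite polynomials, so the terms are orthogonal for $\|\cdot\|_{-1}$. Take $s=n^{-\rho}$, so that $s^{-D/2}=n^{\gamma-1}$. Then (5) gives
$$W_2^2(\Psi\mathbb G,\mathbb G)\le4\sum_{j=2}^\gamma\binom\gamma j^2\binom nj^{-1}\|\psi_j\|_{-1}^2\lesssim n^{-2}+n^{-\gamma}s^{1-D/2}\lesssim n^{-1-\rho}.\tag{7}$$

*Step 4: recursion.* Let
$$F_n(z)=\min_{\mathcal G}\Big(\sum_{G\in\mathcal G}|\bar z_G|^2\Big)^{1/2},\qquad E_n=\|F_n\|_{L^2(\mathbb G)},\qquad E_0=0 .$$
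The function $F_n$ is a minimum of 1-Lipschitz functions, so it is 1-Lipschitz. Under the planted law, $F_n^2\le|\bar z_I|^2+F_{n-\gamma}(z_{I^c})^2$, and $z_{I^c}$ is a standard Gaussian sample. Coupling the two laws optimally and using (7), we obtain
$$E_n\le(E_{n-\gamma}^2+Dn^{-\rho})^{1/2}+Cn^{-(1+\rho)/2}.$$
For nonnegative numbers, $\{(x+y)^2+z\}^{1/2}\le(x^2+z)^{1/2}+y$. Induction therefore yields
$$E_n\le\Big(D\sum_{j\le n}j^{-\rho}\Big)^{1/2}+C\sum_{j\le n}j^{-(1+\rho)/2}\lesssim n^{(1-\rho)/2}.$$
Thus $\gamma E_n^2/n\lesssim n^{-\rho}$. ∎

### S2 Stability of the transport problem

We use two elementary properties of $\mathcal F$. By Cauchy's estimates, its derivatives of each fixed order are uniformly bounded on $B$. It also contains a positive multiple of each monomial.

**Lemma 1.** *For distributions $P_0,P_1$ on $B$, problem (1) has the unique solution given by (2). The functions $a,b,g$ lie between positive constants that do not depend on $P_0,P_1$. For another pair $P_0',P_1'$ on $B$ and a bounded measurable $h$, set*
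$$\mathcal E(h)=\sup_{y\in B}\big|(P_0'-P_0)\{h(\cdot,y)k(\cdot,y)a\}\big|+\sup_{x\in B}\big|(P_1'-P_1)\{h(x,\cdot)k(x,\cdot)b\}\big|.$$
*Then*
$$\|g'-g\|_\infty\lesssim\mathcal E(1),\qquad|\Pi'(h)-\Pi(h)|\lesssim\|h\|_\infty\mathcal E(1)+\mathcal E(h).$$
*If $P_0,P_1\in\mathcal P$, then also $\sup_{h\in\mathcal H}\mathcal E(h)\lesssim d(P_0',P_0)+d(P_1',P_1)$.*

*Proof.* System (2) says that $f=\log a$ is a fixed point of
$$\Phi(f)(x)=-\tau\log\int\frac{k(x,y)}{\int k(x',y)e^{f(x')}\,dP_0(x')}\,dP_1(y).$$
This map preserves order, and $\Phi(f+c)=\Phi(f)+\tau c$ for constants $c$. It is therefore a $\tau$-contraction of $C(B)$. Its fixed point satisfies $\|f\|_\infty\le\|\Phi(0)\|_\infty/(1-\tau)\le C$, which gives the bounds on $a,b,g$.

We have $\lambda_0\log a+\lambda_1\log g=0$. Hence the objective at any admissible $\Pi^\circ$ exceeds that at $\Pi$ by $\lambda_0\mathrm{KL}(\Pi^\circ\|\Pi)+\lambda_1\mathrm{KL}(\Pi^\circ_0\|\Pi_0)$. This proves optimality and uniqueness.

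Let $\Phi'$ be the map for the second pair. Contraction gives
$$\|f'-f\|_\infty\le(1-\tau)^{-1}\|\Phi'(f)-\Phi(f)\|_\infty\lesssim\mathcal E(1).$$
For the last inequality, replace $P_0'$ by $P_0$ in the inner integral and then $P_1'$ by $P_1$ in the outer one. All these integrals lie between positive constants. It follows that $a'-a$, $b'-b$ and $g'-g$ are uniformly $O(\mathcal E(1))$. In $\Pi'(h)$, replacing $a',b'$ by $a,b$ costs $O(\|h\|_\infty\mathcal E(1))$. Replacing the two measures one at a time then costs $O(\mathcal E(h))$.

Finally, let $P_0,P_1\in\mathcal P$. Write $a(z)=e^{\tau z\cdot z/\lambda_0}I(z)^{-\tau}$, where the dot product is bilinear and
$$I(z)=\int e^{2z\cdot y/\lambda_0}e^{-|y|^2/\lambda_0}b(y)\,dP_1(y).\tag{8}$$
For $z\in\Omega$ and $|y|\le M$, the integrand has argument at most $\pi|\operatorname{Im}z|/(2\eta)$ in absolute value, and its modulus is bounded below. Hence $\operatorname{Re}I(z)\ge c(\eta-|\operatorname{Im}z|)$, and so $a/C\in\mathcal F$. The same argument applies to $b$. The functions $h$ and $k$ are bounded and holomorphic on $\Omega\times\Omega$, which proves the last claim. ∎

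The next lemma is a form of Kergin interpolation (Kergin, 1980). Related moment comparisons appear in Wu and Yang (2020) and Zhang and Volgushev (2026).

**Lemma 2.** *If $P\in\mathcal P_K$ and $P'$ is any distribution on $B$, then*
$$|P'(\varphi)-P(\varphi)|\lesssim\|\varphi\|_{C^{2K}(B)}\max_{|\alpha|\le2K}|m_\alpha(P')-m_\alpha(P)|.$$

*Proof.* List the atoms of $P$ as $v_1,\dots,v_K$, with repetitions if needed. For $v\in B$,
$$\varphi(x)=\varphi(v)+\sum_{i=1}^D(x-v)_i\,\varphi_i(x),\qquad\varphi_i(x)=\int_0^1\partial_i\varphi\{v+r(x-v)\}\,dr,$$
and $\|\varphi_i\|_{C^{l-1}}\le\|\varphi\|_{C^l}$. Apply this identity successively at $v_1,v_1,\dots,v_K,v_K$. The result is $\varphi=\wp+R$, where $\wp$ is a polynomial of degree below $2K$ with coefficients $O(\|\varphi\|_{C^{2K}})$, and
$$|R(x)|\lesssim\|\varphi\|_{C^{2K}}\,q(x),\qquad q(x)=\prod_{j=1}^K|x-v_j|^2 .$$
Both $R$ and $q$ vanish on the support of $P$. Hence $|(P'-P)(R)|\lesssim\|\varphi\|_{C^{2K}}(P'-P)(q)$. Since $q$ is a polynomial of degree $2K$ with bounded coefficients, the lemma follows. ∎

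### S3 Comparison partitions and the pilot

From now on $\rho=\min\{2(\gamma-1)/D,\,2/3\}$. In this section $\gamma\ge2$. The partitions constructed here use unobserved quantities, and they serve only as competitors in (4).

Give each cell a label $S_i\in\{1,\dots,J\}$, where $J\le N$, and fix anchors $v_1,\dots,v_J\in B_M$. Define the class totals $U(S)=(U_j(S))_{j\le J}$ and a linear functional of them by
$$U_j(S)=\frac1N\sum_{i:S_i=j}(1,X_i),\qquad\Lambda_\varphi(U)=\sum_j\big\{\varphi(v_j)U_{j0}+\nabla\varphi(v_j)\cdot(U_{j1}-U_{j0}v_j)\big\}.$$
Here $U_j=(U_{j0},U_{j1})\in\mathbb R\times\mathbb R^D$.

**Lemma 3.** *Suppose $|\mu_i-v_{S_i}|\le\delta\le1$ for all $i$. Suppose also that, given the labels and states, the errors are independent with laws $\mathcal N(0,\Sigma_{S_i})$, where $\|\Sigma_j\|\le C$. Then there is a random partition $\mathcal G$ into groups of size $\gamma$ such that*
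$$\mathbb E\sup_{\varphi\in\mathcal F}\big|P^{\mathcal G}(\varphi)-\Lambda_\varphi(U(S))\big|\lesssim(J/N)^\rho+\delta^2 .$$

*Proof.* Let $n_j$ be the class sizes. From each class set aside its last $n_j\bmod\gamma$ cells, and group all these cells arbitrarily. They contribute $O(J/N)$ in expectation to each of the two terms being compared.

Partition the rest of class $j$ by applying Theorem 4 to the vectors $\Sigma_j^{-1/2}\varepsilon_i$. For $v\in B_M$, $x\in\mathbb R^D$ and $\varphi\in\mathcal F$,
$$|\varphi(\chi(x))-\varphi(v)-\nabla\varphi(v)\cdot(x-v)|\le C|x-v|^2 .$$
This is Taylor's theorem if $x\in B$, and it follows from $|x-v|\ge1$ otherwise. Apply it with $x=\bar X_G$ and $v=v_j$ to each group $G$ in class $j$, and sum with weights $\gamma/N$. The linear terms add up to the contribution of these cells to $\Lambda_\varphi(U(S))$. The remainder is at most $C\delta^2+CN^{-1}\sum_G|\bar\varepsilon_G|^2$. Its conditional expectation is at most
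$$C\delta^2+CN^{-1}\sum_jn_j^{1-\rho}\le C\delta^2+C(J/N)^\rho.\qquad∎$$

Suppose the labels are obtained from the states by a fixed measurable partition of $B_M$, with probabilities $p_j$. Then, uniformly over $\varphi\in\mathcal F$,
$$|\Lambda_\varphi(U(S))-P(\varphi)|\lesssim\delta+\sum_j\Big|\frac{n_j}N-p_j\Big|+\sum_j\Big|\frac1N\sum_{i:S_i=j}\varepsilon_i\Big|.$$
By Cauchy–Schwarz, the right side has expectation $O(\delta+\sqrt{J/N})$. Definition (4) and the triangle inequality give $d(\hat P,P)\le2d(\tilde P,P)+d(P^{\mathcal G},P)$ for every competitor $\mathcal G$. Therefore
$$\mathbb E\,d(\hat P,P)\lesssim\mathbb E\,d(\tilde P,P)+\delta+(J/N)^{1/2}+(J/N)^\rho.\tag{9}$$

Now consider the pilot (3) under (A1). For $|\alpha|=j$, Jensen's inequality gives $\mathbb EH_\alpha(X)^2\le\mathbb E(|X|^2+|\xi|^2)^j\le(Cj)^j$. There are at most $D^j$ such multi-indices, so
$$\mathbb E\Delta(P)\le N^{-1/2}\sum_{j\ge1}\Big\{\frac{CD^2}{\log(j+1)}\Big\}^{j/2}\lesssim N^{-1/2}.$$
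Since $\Delta(\tilde P)\le\Delta(P)$, we obtain, uniformly over $P\in\mathcal P$,
$$\mathbb E\sup_{|\alpha|\ge1}\frac{|m_\alpha(\tilde P)-m_\alpha(P)|}{w_{|\alpha|}}\lesssim N^{-1/2}.\tag{10}$$

### S4 Proof of Theorem 1

*Upper bound.* For $\gamma=1$ it suffices that both losses are bounded. Let $\gamma\ge2$. Lemma 2 and (10) give $\mathbb E\,d(\tilde P_t,P_t)\lesssim N^{-1/2}$. Apply (9) with the true states as anchors, so that $J\le K$ and $\delta=0$. Lemma 1 then gives $\mathbb EL\lesssim N^{-1/2}+N^{-\rho}$. This is the stated order, because $2/3>1/2$.

*Lower bound.* First take $P_0=\delta_0$ and $P_1=\delta_{se_1}$ with $s\in\{0,cN^{-1/2}\}$, where $e_1,\dots,e_D$ is the standard basis. The two experiments have bounded Kullback–Leibler divergence. Here $\Pi(y_1)=s$ and
$$g(x)=\exp\{(1-\tau)(2sx_1-|x|^2)/\lambda_0\}.$$
Le Cam's two-point method gives a lower bound of order $N^{-1/2}$ for each loss.

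Next take $P_0=P_1=\delta_0$, and let $\hat P_1$ be any centroid distribution of graining level at most $\gamma$. By Proposition 1, $\hat P_1(|y|^2)\gtrsim N^{-2(\gamma-1)/D}$ with probability at least $1/2$. Since $\hat\Pi$ has second marginal $\hat P_1$, we have $L_\Pi\gtrsim\hat P_1(|y|^2)$.

For the growth rate, the function in (8) equals $I(x)=g(x)^{1/(1-\tau)}e^{|x|^2/\lambda_0}$. At the truth $I\equiv1$, so its estimate satisfies $|\hat I-1|\lesssim L_g$ on $B_M$. Since $\hat b$ is bounded below,
$$L_g\gtrsim\sum_{i=1}^D\{\hat I(Me_i)+\hat I(-Me_i)-2\hat I(0)\}\gtrsim\sum_{i=1}^D\int\Big(\cosh\frac{2My_i}{\lambda_0}-1\Big)d\hat P_1\gtrsim\hat P_1(|y|^2).\qquad∎$$

### S5 Proof of Theorem 2

*Part (ii).* Take $h(x,y)=\prod_j|y-v_{1,j}|^2$. Then $\Pi(h)=0$ and $h\ge c\operatorname{dist}(y,\operatorname{supp}P_1)^2$, with $c>0$ depending on $P_1$. The variable $\sqrt N\hat\Pi(h)$ is nonnegative, so the only possible centered normal limit is the point mass at zero. Since $2(\gamma-1)/D\le1/2$, Proposition 1 shows that it exceeds a positive constant with probability at least $1/2$. This excludes that limit.

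*Part (i).* Now $\rho>1/2$. The main step is to show that at each time point
$$d(\hat P,\tilde P)=o_p(N^{-1/2}).\tag{11}$$
The partition based on the true labels only gives $O_p(N^{-1/2})$. We improve on it by considering several labellings, each statistically indistinguishable from the true one.

Use the true states as anchors. Given the cells $X=(X_i)$, draw $S^1,\dots,S^R$ independently from the conditional law of the true labels $S$. Each pair $(X,S^r)$ has the law of $(X,S)$. Lemma 3 with $\delta=0$ therefore supplies a partition $\mathcal G^r$ for each draw.

Put $\tilde U_j=\tilde p_j(1,\tilde v_j)$. By Taylor's theorem and (A3), $\tilde P(\varphi)=\Lambda_\varphi(\tilde U)+O_p(N^{-1})$ uniformly over $\mathcal F$. For fixed $R$, definition (4) now gives
$$d(\hat P,\tilde P)\le C\min_{r\le R}|U(S^r)-\tilde U|+o_p(N^{-1/2}),\tag{12}$$
where $C$ does not depend on $R$.

Let $\bar U=\mathbb E\{U(S)\mid X\}$, and set
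$$Y^r=\sqrt N\{U(S^r)-\bar U\},\qquad\tilde Y=\sqrt N(\tilde U-\bar U).$$
The vector $\tilde Y$ is a function of $X$. It is tight by (A3) and the central limit theorem. With probability tending to one, $\sum_j\tilde U_j=(1,\bar X)=\sum_j\bar U_j$, so that $\tilde Y$ lies in the subspace $\mathcal V=\{U:\sum_jU_j=0\}$.

Given $X$, each $Y^r$ is a normalized sum of independent centered vectors. By the strong law and Lyapunov's theorem, its conditional law converges almost surely to $\mathcal N(0,\Gamma)$, where
$$\Gamma=\mathbb E\operatorname{Cov}\Big\{\big(\mathbf 1\{S_1=j\}(1,X_1)\big)_j\ \Big|\ X_1\Big\}.$$
A vector $(c_j,u_j)_j$ lies in the kernel of $\Gamma$ exactly when $c_{S_1}+u_{S_1}\cdot X_1$ is almost surely determined by $X_1$. All posterior label probabilities are positive and $X_1$ has full support. This therefore happens exactly when all the pairs $(c_j,u_j)$ coincide. Hence $\mathcal N(0,\Gamma)$ has support $\mathcal V$.

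Fix $H,\delta>0$. Cover $\mathcal V\cap\{|U|\le H\}$ by finitely many open balls of radius $\delta/2$ centered in $\mathcal V$. There is $c>0$ such that each has $\mathcal N(0,\Gamma)$ measure at least $2c$. Almost surely, for large $N$, each ball has conditional probability at least $c$ of containing $Y^r$. By conditional independence,
$$\limsup_N\mathbb P\Big(\min_{r\le R}|Y^r-\tilde Y|>\delta\Big)\le\limsup_N\mathbb P(|\tilde Y|>H)+(1-c)^R .$$
By (12), the same bound holds for $\limsup_N\mathbb P\{\sqrt N\,d(\hat P,\tilde P)>(C+1)\delta\}$. Letting $R\to\infty$ and then $H\to\infty$ proves (11).

Now apply Lemma 1 with the pilots as the first pair and the centroid distributions as the second. For smooth $h$, the functions appearing in $\mathcal E(h)$ have uniformly bounded derivatives of each fixed order. Lemma 2 and (11) thus give $\mathcal E(h)=o_p(N^{-1/2})$. Consequently
$$\hat\Pi(h)=\Pi_{\tilde\theta}(h)+o_p(N^{-1/2}),$$
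and likewise $\hat P_0(\varphi)=\tilde P_0(\varphi)+o_p(N^{-1/2})$ for smooth $\varphi$.

For a cell type $A$, choose smooth functions $0\le\varphi^-\le\mathbf 1_A\le\varphi^+$ that agree with $\mathbf 1_A$ near every state. With probability tending to one they agree at every pilot atom. Sandwiching, with products for $A\times A'$, extends both expansions to indicators. This proves $\hat T=T(\tilde\theta)+o_p(N^{-1/2})$.

Finally, the vector $(\log a(v_{0,j}))_j$ solves a finite system $f=\Phi_\theta(f)$. The map is smooth in $(\theta,f)$, and its derivative in $f$ has sup-norm operator norm at most $\tau<1$. By the implicit function theorem, $T$ is continuously differentiable near $\theta$. The delta method and its bootstrap version (van der Vaart, 1998, Theorems 3.1 and 23.5) complete the proof. ∎

### S6 Proof of Theorem 3

We use polynomial approximation for the upper bound and moment matching for the lower bound, in the manner of Lepski et al. (1999) and Cai and Low (2011). The next lemma is a case of the Bernstein–Walsh–Siciak theorem (Siciak, 1962). We prove it in order to identify the exponent.

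**Lemma 4.** *Let $0<\kappa'<\kappa$. For each $\varphi\in\mathcal F$ and $\ell\ge1$, there is a polynomial of degree at most $\ell$ that is within $Ce^{-\kappa'\ell}$ of $\varphi$ on $B_M$. The absolute values of its coefficients sum to at most $C^\ell$. The constant $C$ may depend on $\kappa'$, but not on $\varphi$ or $\ell$.*

*Proof.* Fix $\kappa''\in(\kappa',\kappa)$. On the unit sphere of $\mathbb R^{D+1}$, define $F(u)=\varphi(Mu_1,\dots,Mu_D)$. For orthonormal vectors $u,v$ and complex $\vartheta$, the vector $u\cos\vartheta+v\sin\vartheta$ has real part of norm $\cosh(\operatorname{Im}\vartheta)$ and imaginary part of norm $\sinh|\operatorname{Im}\vartheta|$. We have $M\sinh\kappa''<\eta$ and $M\cosh\kappa''<M+\eta$. Hence $\vartheta\mapsto F(u\cos\vartheta+v\sin\vartheta)$ is holomorphic and uniformly bounded for $|\operatorname{Im}\vartheta|\le\kappa''$.

Let $A_u(\vartheta)$ be its average over unit vectors $v\perp u$. This function is even and $2\pi$-periodic, and its $j$th Fourier coefficient is $O(e^{-\kappa''j})$. On the real line it is therefore within $Ce^{-\kappa''j}$ of a polynomial in $\cos\vartheta$ of degree below $j$.

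The degree-$j$ spherical harmonic component of $F$ is $F_j(u)=\int F(u')\mathcal Z_j(u\cdot u')\,du'$. The zonal polynomial $\mathcal Z_j$ is bounded by $Cj^D$ and is orthogonal to polynomials of lower degree. In this integral we may replace $F(u')$ by $A_u(\arccos u\cdot u')$, which gives $\|F_j\|_\infty\lesssim j^De^{-\kappa''j}$. Thus $\sum_{j\le\ell}F_j$ is within $Ce^{-\kappa'\ell}$ of $F$. This sum is even in $u_{D+1}$. Substituting $u_{D+1}^2=1-\sum_{i\le D}u_i^2$ and rescaling gives the required polynomial.

The polynomial is uniformly bounded on a cube inscribed in $B_M$. Its at most $(\ell+1)^D$ tensor Chebyshev coefficients on that cube are therefore bounded. Expanding the Chebyshev polynomials into monomials gives the coefficient bound. ∎

*Upper bound.* Lemma 4 and (10) give
$$\mathbb E\,d(\tilde P,P)\lesssim e^{-\kappa'\ell}+C^\ell w_\ell N^{-1/2}.$$
Fix $\epsilon\in(0,1)$ and take $\ell=\lfloor(1-\epsilon)\log N/\log\log N\rfloor$. The second term is then $N^{-\epsilon/2+o(1)}$. In (9), use a partition of $B_M$ into $J\le\sqrt N$ sets of diameter $\delta\lesssim N^{-1/(2D)}$. The additional terms are $O(N^{-c})$ for some $c>0$. Lemma 1 gives $\mathbb EL\lesssim e^{-\kappa'\ell}$, uniformly over $\mathcal P$. Let $\kappa'\uparrow\kappa$ and $\epsilon\downarrow0$.

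*Lower bound.* Take $P_0=(\delta_{Me_1}+\delta_{-Me_1})/2$. Let $\omega$ be the arcsine law on $[-1,1]$, and let $\mathsf T_\ell$ be the Chebyshev polynomial of odd degree $\ell$. Let $P_1^\pm$ be the law of $Mse_1$ when $s$ has law $\omega^\pm=(1\pm\mathsf T_\ell)\omega$. Put
$$u^\pm=g^\pm(Me_1)-1=\Pi^\pm(x_1)/M.$$
Reflection gives $u^-=-u^+$.

We first bound $|u^+|$ from below. Let $\beta=4M^2/\lambda_0$. The growth rates at the two source states are $1+u^+$ and $1-u^+$. Computing the conditional mean of $x_1/M$ given $y$ from (2) yields
$$u^+=\int\tanh\Big(\frac{\beta s}2-\frac{\lambda_1}{\lambda_0}\operatorname{artanh}u^+\Big)\,d\omega^+(s).$$
By Lemma 1, $|u^+|$ is bounded away from one. Since $\tanh$ is odd and 1-Lipschitz,
$$|u^+|\gtrsim\Big|\int\tanh(\beta s/2)\,\mathsf T_\ell(s)\,d\omega(s)\Big|.$$

With $r_j=(2j+1)\pi/\beta$, the partial fraction expansion of $\tanh$ is
$$\tanh(\beta s/2)=\frac4\beta\sum_{j\ge0}\frac{s}{s^2+r_j^2}.$$
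The classical identity $\int\mathsf T_\ell(s)(z-s)^{-1}d\omega=(z-\sqrt{z^2-1})^\ell/\sqrt{z^2-1}$, evaluated at $z=\mathrm ir$, gives
$$\int\frac{s\,\mathsf T_\ell(s)}{s^2+r^2}\,d\omega(s)=(-1)^{(\ell-1)/2}\,\frac{e^{-\ell\operatorname{arsinh}r}}{\sqrt{1+r^2}}.$$
All terms of the series have the same sign, and $\operatorname{arsinh}r_0=\kappa$. Therefore $|u^+-u^-|\gtrsim e^{-\kappa\ell}$.

It remains to show that the two experiments cannot be distinguished. A cell at time 1 has a sufficient statistic with law $\mathcal N(\zeta s,1)$ given $s$, where $\zeta=M(e_1^\top\Sigma^{-1}e_1)^{1/2}$. Let $f^\pm$ be its marginal densities and $\phi$ the standard normal density. The symmetry of $\omega$ gives $f^++f^-\ge2e^{-\zeta^2/2}\phi$. The moments of $\omega^+$ and $\omega^-$ agree below order $\ell$ and always differ by at most two. Expanding $(f^+-f^-)/\phi$ in Hermite polynomials, we bound the squared Hellinger distance by
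$$\int\frac{(f^+-f^-)^2}{f^++f^-}\lesssim\sum_{j\ge\ell}\frac{\zeta^{2j}}{j!}\le\frac{C^\ell}{\ell!}.$$
Let $\ell$ be the least odd integer above $(1+\epsilon)\log N/\log\log N$. The bound is then $N^{-1-\epsilon+o(1)}$, so the total variation distance between the experiments tends to zero. By Le Cam's method, every estimator has worst-case risk at least $ce^{-\kappa\ell}$ for $g(Me_1)$ and for $\Pi(x_1)$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173.

Andrade, F., Peyré, G. and Poon, C. (2026). Sample complexity of unbalanced entropic OT. arXiv:2606.24987.

Baran, Y. et al. (2019). MetaCell: analysis of single-cell RNA-seq data using K-nn graph partitions. *Genome Biology* 20.

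Baumann, P., Goldschmidt, O., Hochbaum, D. S. and Yang, J. (2026). A fast and effective method for Euclidean anticlustering: the assignment-based-anticlustering algorithm. arXiv:2601.06351.

Bilous, M. et al. (2024). Building and analyzing metacells in single-cell genomics data. *Molecular Systems Biology* 20.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis* 122.

Han, F., Miao, Z. and Shen, Y. (2021). Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance. arXiv:2112.02421.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *Journal of Approximation Theory* 29.

Kim, J., Kubal, S. and Schiebinger, G. (2024). Optimal sequencing depth for single-cell RNA-sequencing in Wasserstein space. arXiv:2409.14326.

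Klatt, M., Tameling, C. and Munk, A. (2020). Empirical regularized optimal transport: statistical theory and applications. *SIAM Journal on Mathematics of Data Science* 2.

Klein, D. et al. (2025). Mapping cells through time and space with moscot. *Nature* 638.

Ledoux, M. and Zhu, J.-X. (2021). On optimal matching of Gaussian samples III. *Probability and Mathematical Statistics* 41. Numbering follows arXiv:1911.07579.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Mena, G. and Niles-Weed, J. (2019). Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. arXiv:1905.11882.

Persad, S. et al. (2023). SEACells infers transcriptional and epigenomic cellular states from single-cell genomics data. *Nature Biotechnology* 41.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations* 24. Numbering follows arXiv:1104.4631.

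Ponnoprat, D., Isobe, N. and Imaizumi, M. (2026). Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705.

Redner, R. A. and Walker, H. F. (1984). Mixture densities, maximum likelihood and the EM algorithm. *SIAM Review* 26.

Rigollet, P. and Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. arXiv:1809.05572.

Schiebinger, G. et al. (2019). Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. *Cell* 176.

Siciak, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Transactions of the American Mathematical Society* 105.

Späth, H. (1986). Anticlustering: maximizing the variance criterion. *Control and Cybernetics* 15.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*. arXiv:1910.13972.

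van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis* 102.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

Zhu, J., Zhang, K., Zhang, Z. and Kong, D. (2025). Modeling cell developmental trajectory using multinomial unbalanced optimal transport. arXiv:2501.03501.
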